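\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[titletoc,title]{appendix}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Phase Transition at One Candidate per Observation\\ for Inference after Knot Selection of B-Spline Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost, for statistical inference, of selecting at most $K$ knots of a regression spline from a grid of $l$ candidates.
We study the smallest critical value $q$ for which confidence bands, or tests for the selected knots, remain valid whatever rule made the selection.
For $n$ equally spaced observations and every degree $p\ge2$, we show that $q$ has a phase transition at $l=n$.
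If $l\le(1-\delta)n$, then $q^2-2\log l$ is of exact order $\min\{K,\log\log l\}\log\log l$, so the number of knots hardly matters.
If $l\ge(1+\delta)n$, then $q^2$ is of exact order $K+\log n$, and $q\sim\sqrt{2\log n}$ if and only if $K=o(\log n)$.
For completely free knots, $q^2-2\log n$ is of exact order $K\log(e+K^{-1}\log n)$, and the lower bound holds for every design.
Above the threshold, some $K$-knot least squares fit to pure noise is of size $\sqrt K$ at a design point fixed in advance.
The threshold is located by constructing splines that have a prescribed envelope and the largest possible number of zeros, all on the candidate grid.
\end{abstract}

\section{Introduction}
The quality of a B-spline regression model \cite{deboor} depends on where its knots are, and many methods choose them from the data.
A common plan is to lay down a grid of candidates and to keep a few by sparse optimization.
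Goepp et al.\ \cite{goepp} do this with an adaptive ridge procedure.
Yagishita and Gotoh \cite{yg} bound the number of knots by $K$, replace the bound by an exact penalty, and compute a local minimum.
One of their main aims is to place knots almost continuously, by offering even more candidates than there are observations.
In their experiments the estimates were insensitive to the number of candidates.

It is then natural to ask how many candidates one can afford statistically.
Standard errors and confidence bands for regression splines \cite{zsw} treat the knots as fixed, and the intervals of \cite{mao} rest on a linearization in the knots.
After a search, a bump in the curve or a significant knot may be a product of the search itself.
The framework of Berk et al.\ \cite{berk}, extended to fitted values in \cite{blp}, measures this effect by the smallest critical value $q$ that is valid for all selection rules.
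It suits the method of \cite{yg}, because every identifiable set of $K$ candidates turns out to give a local minimum.

For $l$ general regressors, $q^2$ ranges from order $\log l$ to order $l$ \cite{berk}.
For models of size $K$ it is $O(K\log(el/K))$, and Bachoc et al.\ \cite{bbn} improve this under a restricted isometry property.
The improvement does not apply to knot selection, where neighboring regressors are almost collinear, and the general bound diverges as the grid is refined.
For piecewise constant fits the fitted values are interval means, so that $q^2=2\log n+O(\log\log n)$ when all intervals are allowed \cite{sv}; see \cite{ww} for regression trees.
We show that smooth splines behave differently.

Our contributions are the following.
\begin{itemize}
\item For equally spaced data we find the order of $q$ on both sides of a threshold at one candidate per observation (Theorem \ref{thm:main}).
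Below it we also find the exact order of the second term of $q^2$.
Above it, however slightly, $q^2$ grows linearly in $K$, and the fitted values themselves can be of size $\sqrt K$ (Theorem \ref{thm:point}).
\item For free knots we find the leading term and the exact order of the second term of $q^2$.
The lower bound holds for every design (Theorem \ref{thm:any}).
Keeping the \emph{selected} knots slightly more than one design spacing apart removes the linear growth, with no limit on the number of candidates (Proposition \ref{prop:sep}).
\end{itemize}

Section \ref{sec:form} formulates the problem, Section \ref{sec:main} states the results, and Section \ref{sec:concl} lists what remains open.
The proofs are in Appendix \ref{app:proofs}, and the unfavorable knot sets are constructed in Appendix \ref{app:constr}.

\section{Formulation}\label{sec:form}
\subsection{B-spline regression}
Let $x_1<\dots<x_n$ lie in a bounded half-open interval $\Omega$, and let
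\[
y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,
\]
where $f$ is arbitrary, $\sigma>0$ is known, and $\bm\epsilon\sim\mathrm N(0,\bm I_n)$.
The \emph{equally spaced design} is $x_i=i$ with $\Omega=[1/2,n+1/2)$.
We identify a function with its vector of values at the design points, so that $\ip{s}{s'}=\sum_is(x_i)s'(x_i)$ and $\|s\|^2=\ip ss$.

Fix a degree $p\ge1$.
For a finite set $T$ of interior points of $\Omega$, the splines with knots $T$ form the space
\[
\cS(T)=\mathrm{span}\{1,x,\dots,x^p,\ (x-t)_+^p:t\in T\}.
\]
We call $T$ \emph{identifiable} if $\|\cdot\|$ is a norm on $\cS(T)$.
The least squares fit $\hat s_T\in\cS(T)$ is then unique, and its mean $s_T$ is the least squares fit to $f$.

Let $\Lambda_l$ be the grid of $l-1$ candidates that cuts $\Omega$ into $l$ equal parts.
We write $\cT(l,K)$ for the family of identifiable $T\subset\Lambda_l$ with $|T|\le K$.
The family of all identifiable $T$ with $|T|\le K$ is denoted by $\cT(\infty,K)$.

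\subsection{A motivating observation}
Let $\beta_j$ be the coefficient of $(x-t_j)_+^p$ for $t_j\in\Lambda_l$.
Let $\bm z$ and the columns $\bm l_j$ of $\bm L$ be the residuals of $\bm y$ and of $(x-t_j)_+^p$ after polynomial regression of degree $p$.
Without the roughness penalty, the problem solved in \cite{yg} is
\begin{equation}\label{eq:yg}
\underset{\bm\beta}{\text{minimize}}\quad\tfrac12\|\bm z-\bm L\bm\beta\|^2+\gamma\,\mathrm{trim}_K(\bm\beta),
\end{equation}
where $\mathrm{trim}_K(\bm\beta)$ is the sum of all but the $K$ largest $|\beta_j|$.
If $\gamma>\|\bm z\|\max_j\|\bm l_j\|$, every local minimum uses at most $K$ knots \cite[Theorem 3.1]{yg}.
There is an elementary converse, proved in Appendix \ref{app:local}.

\begin{proposition}\label{prop:local}
With probability one, for every such $\gamma$ and every identifiable $T\subset\Lambda_l$ with $|T|=K$, the coefficient vector of $\hat s_T$ is a local minimum of \eqref{eq:yg}.
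\end{proposition}

In practice the bound on the number of knots is also tuned on the data, up to some maximum $K$.
A guarantee that relies only on local optimality must then hold for all of $\cT(l,K)$ at once.

\subsection{Simultaneous formulation of the inference problem}
For identifiable $T$ and a nonzero linear functional $\lambda$ on $\cS(T)$, put
\[
Z_{T,\lambda}=\frac{\lambda(\hat s_T)-\lambda(s_T)}{\sqrt{\mathrm{Var}\,\lambda(\hat s_T)}}=\ip{u}{\bm\epsilon}.
\]
Here $u\in\cS(T)$ is the unit vector for which $\lambda$ is a positive multiple of $\ip u\cdot$.
We call $u$ the \emph{direction} of the statistic.
Three classes of functionals are of interest.
\begin{enumerate}[(i)]
\item \emph{Knots:} the coefficients of $(x-t)_+^p$, $t\in T$. This is the setting of \cite{berk}.
\item \emph{Fits:} the values $s(x_i)$, $i=1,\dots,n$.
\item \emph{Local functionals:} all $\lambda$ for which there is a point $x$ such that $\lambda$ vanishes on every B-spline of $\cS(T)$ whose closed support omits $x$.
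This class contains (i), (ii), and the values and derivatives at all points.
\end{enumerate}
Fix $\alpha\in(0,1)$ and one of the classes.
For a family $\cT$ of knot sets, define
\[
q(\cT)=\text{the $(1-\alpha)$-quantile of }\ \sup_{T\in\cT}\ \sup_\lambda|Z_{T,\lambda}|.
\]
This is the smallest multiplier for which the intervals ``estimate $\pm\,q\times$ standard error'' have simultaneous coverage $1-\alpha$ under every rule that selects $T\in\cT$.
It does not depend on $f$.
As in \cite{berk}, the target is $s_T$, which equals $f$ whenever $f\in\cS(T)$.

\section{The Cost of Knot Selection}\label{sec:main}
Fix $\delta\in(0,1)$.
Throughout, the positive constants $c,C,K_0,n_0$ and those hidden in $\lesssim$ and $\asymp$ depend only on $p$, $\delta$ and $\alpha$.
Every statement about $q$ holds for each of the three classes.

\subsection{Phase transition}
\begin{theorem}\label{thm:main}
Let $p\ge2$, let the design be equally spaced, and let $n\ge n_0$ and $K_0\le K\le n$.
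\begin{enumerate}[(a)]
\item If $n_0\le l\le(1-\delta)n$, then
\[
q(\cT(l,K))^2-2\log l\ \asymp\ \min\{K,\log\log l\}\,\log\log l .
\]
\item If $l\ge(1+\delta)n$, then
\[
K\ \lesssim\ q(\cT(l,K))^2-2\log n\ \lesssim\ K\log\Big(e+\frac{\log n}K\Big).
\]
In particular, $q(\cT(l,K))^2\asymp K+\log n$.
\item For free knots,
\[
q(\cT(\infty,K))^2-2\log n\ \asymp\ K\log\Big(e+\frac{\log n}K\Big).
\]
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix \ref{app:upper}, and the lower bounds in Appendices \ref{app:lowa} and \ref{app:lowb}.

With no limit on the number of knots, $q$ is $\sqrt{2\log n}+o(1)$ at $l=0.99n$, as for $n$ independent tests.
At $l=1.01n$ it is of order $\sqrt n$, as for Scheff\'e's protection against all linear contrasts.
Further refinement of the grid changes $q$ by at most a constant factor, so the factor $\log(el/K)$ of the general bound is absent.
Almost continuous selection keeps $q\sim\sqrt{2\log n}$ exactly when $K=o(\log n)$.

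The growth in $K$ is visible in the fitted curve, and even at a single point.

\begin{theorem}\label{thm:point}
In the setting of Theorem \ref{thm:main}, fix a design point $i\in[n/3,2n/3]$, and put
$X=\max_{T\in\cT(l,K)}|\hat s_T(i)-s_T(i)|/\sigma$.
\begin{enumerate}[(a)]
\item If $n_0\le l\le(1-\delta)n$, then $X\le C\sqrt{\log\log l}$ with probability at least $1-\alpha$.
\item If $l\ge(1+\delta)n$, then $X\ge c\sqrt K$ with probability at least $1-e^{-cK}$.
\end{enumerate}
\end{theorem}

For $f=0$ and $K\gg\log n$, the fitted value in (b) is far larger than every observation, although its nominal standard error is at most $\sigma$.

\subsection{Other designs and a remedy}
No choice of design avoids the cost of free knots.

\begin{theorem}\label{thm:any}
Let $p\ge1$, $n\ge n_0$ and $K_0\le K\le n$. For every design $x_1<\dots<x_n$,
\[
q(\cT(\infty,K))^2\ \ge\ 2\log n+cK\log\Big(e+\frac{\log n}K\Big).
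\]
\end{theorem}

The directions of knots and fits are continuous in $T$ on the open set of identifiable $T$.
Hence the bound, with a smaller $c$, also holds on all sufficiently fine grids.
The cost can be avoided by a constraint on the selected knots.

\begin{proposition}\label{prop:sep}
Let $p\ge1$, $K\ge1$, and let the design be equally spaced.
Let $g\ge1+\delta$ and $l:=n/g\ge n_0$.
Let $\cT$ consist of all sets of at most $K$ real knots that cut $\Omega$ into intervals of length at least $g$.
These sets are identifiable, and
$q(\cT)^2\le2\log l+C\min\{K,\log\log l\}\log\log l$.
\end{proposition}

\subsection{Mechanism and relation to earlier techniques}
Below the threshold, the data determine every spline stably, as in the sampling theorems of Aldroubi and Gr\"ochenig \cite{ag}.
The direction of a local statistic then decays exponentially in the number of knots passed and in the logarithm of the change of scale.
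Such decay goes back to Demko \cite{demko}, and Passenbrunner and Shadrin \cite{ps} prove a strong version for the $L_2$ projection with arbitrary knots.
We use the conjugation argument of Combes and Thomas \cite{ct}, applied to a grouping of the B-splines that stays stable even when sampling does not.

Above the threshold, the decay can be switched off along a stretch with one knot per observation.
The direction on such a stretch is described by a dual spline whose knots are the design points and whose zeros are the selected knots.
We show that its envelope can be prescribed up to constant factors while all its zeros lie on the grid.
The zeros are rounded to the grid with feedback, an idea familiar from sigma-delta quantization \cite{dd}, and total positivity keeps the rounding errors from accumulating.

The transition found here is different from that of Shen et al.\ \cite{shh}, which concerns the minimax risk as a function of the number of pieces.

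\section{Concluding Remarks}\label{sec:concl}
We have shown that the cost of knot selection for inference changes abruptly when the candidates outnumber equally spaced observations, and we have found its order on both sides and for free knots.

The lower bounds concern the least favorable selection rule.
By Proposition \ref{prop:local} they apply to any guarantee based on local optimality alone, but a particular algorithm with a fixed starting point may need a smaller critical value.
Our constants are not explicit.
We do not treat the window $l\sim n$, the location of the threshold for $p=1$, or its analogue for irregular designs.
For $K=o(\log n)$, the two bounds on the second term in Theorem \ref{thm:main}(b) differ by the factor $\log(e+K^{-1}\log n)$.

\begin{appendices}
\section{Proofs of propositions}\label{app:proofs}
\subsection{Proof of Proposition \ref{prop:local}}\label{app:local}
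Almost surely, the $K$ knot coefficients of $\hat s_T$ are nonzero for all of the finitely many $T$.
Near its coefficient vector $\hat{\bm\beta}$ we then have $\mathrm{trim}_K(\bm\beta)=\sum_{t_j\notin T}|\beta_j|$, so \eqref{eq:yg} is locally convex.
At $\hat{\bm\beta}$, the $j$-th partial derivative of the quadratic term vanishes if $t_j\in T$.
Otherwise its modulus is at most $\|\bm l_j\|\|\bm z-\bm L\hat{\bm\beta}\|\le\|\bm l_j\|\|\bm z\|<\gamma$.
Thus zero is a subgradient. \qed

\subsection{Standard facts and two sampling lemmas}
The half-open intervals into which $T$ cuts $\Omega$ are its \emph{knot intervals}.
Let $B_j$ be the B-spline basis of $\cS(T)$, with the ends of $\Omega$ as $(p+1)$-fold knots, and let $h_j$ be the length of the support of $B_j$.
Recall that $0\le B_j\le1$, that a support consists of at most $p+1$ knot intervals, and that $B_jB_k=0$ for $|j-k|>p$.
We use the following facts.
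\begin{enumerate}
\item[(F1)] If $s=\sum b_jB_j$ and $I$ is a longest knot interval in the support of $B_j$, then $|b_j|\lesssim\sup_I|s|$.
This is the de Boor--Fix formula \cite{deboor} combined with Markov's inequality.
Consequently $\sum b_j^2h_j\lesssim\int_\Omega s^2$.
\item[(F2)] Let $M_1,\dots,M_N$ be consecutive B-splines with simple knots, and let $\tau_1<\dots<\tau_N$.
All minors of $(M_k(\tau_j))$ are nonnegative, and the matrix is nonsingular if and only if all $M_j(\tau_j)>0$.
A combination of $N$ B-splines has at most $N-1$ sign changes.
A spline that vanishes outside an interval is a combination of the B-splines supported in it \cite{deboor,tp}.
\item[(F3)] If all minors of $A$ are nonnegative, its principal minors satisfy Koteljanskii's inequality $\det A[I\cup J]\det A[I\cap J]\le\det A[I]\det A[J]$, where $\det A[\emptyset]=1$ \cite{fj}.
\item[(F4)] Let $U$ be a set of unit vectors with covering numbers $N(\rho)$, and let $Y=\sup_{u\in U}\ip u{\bm\epsilon}$.
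Then $\sup_\rho\rho\sqrt{\log N(\rho)}\lesssim\mathbb EY\lesssim\int_0^{\mathrm{diam}\,U}\sqrt{\log N(\rho)}\,d\rho$ (Sudakov and Dudley).
Moreover, $\mathbb P(\pm(Y-\mathbb EY)>z)\le e^{-z^2/2}$ for $z\ge0$ \cite{blm}.
\end{enumerate}

\begin{lemma}\label{lem:unique}
Let $s$ be a spline of degree $p$ with simple knots on an interval made of $r\ge(p+1)/\delta$ knot intervals, each of length at least $(1+\delta)g$.
If $s$ vanishes at all interior points that belong to a translate of $g\mathbb Z$, then $s\equiv0$.
\end{lemma}
\begin{proof}
Otherwise take a maximal run of $r'$ consecutive knot intervals on none of which $s\equiv0$.
If $r'=r$, the run contains at least $(1+\delta)r-1\ge r+p$ zeros, and by Rolle's theorem $s^{(p)}$ has at least $r$ sign changes.

If $r'<r$, then $s,\dots,s^{(p-1)}$ vanish at one end of the run, and $s$ has at least $r'$ zeros in its interior.
So $s'$ has at least $r'$ sign changes, and because of that end none is lost in passing to $s'',\dots,s^{(p)}$.
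Both cases are impossible, since $s^{(p)}$ is a step function with $r'$ pieces on the run.
\end{proof}

Until the end of Appendix \ref{app:lowa}, the design is equally spaced.

\begin{lemma}\label{lem:sample}
(a) If $n\ge n_0$ and all knot intervals have length at least $1+\delta$, then $\int_\Omega s^2\lesssim\|s\|^2$ on $\cS(T)$.
(b) If $s$ is a polynomial of degree at most $p$ on a half-open interval $I\subset\Omega$ with $|I|\ge p+1$, then $|I|\sup_Is^2\lesssim\sum_{i\in I}s(i)^2$.
\end{lemma}
\begin{proof}
(a) Add knots so that all lengths lie in $[1+\delta,2+2\delta]$.
Split the knot intervals into blocks of between $r_0$ and $2r_0$ consecutive ones, where $r_0=\lceil(p+1)/\delta\rceil$.
For a block $I$ let $\chi(x)=\min\{1,\mathrm{dist}(x,\mathbb R\setminus I)\}$.
Up to integer translations, the knots of $I$ range over a compact set, as do the normalized truncated power coefficients of $s|_I$.
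The sum $\sum_i\chi(i)s(i)^2$ is continuous in these parameters, and it is positive by Lemma \ref{lem:unique}.
It is therefore at least $c\int_Is^2$. Now sum over the blocks.

(b) Let $I$ contain $r$ integers, and put $k=\lfloor r/(p+1)\rfloor\asymp|I|$.
These integers contain $k$ disjoint progressions with $p+1$ terms and step $k$.
Apply Lagrange interpolation to each and add.
\end{proof}

\subsection{Proofs of the upper bounds}\label{app:upper}
Let $T$ be identifiable with $|T|\le K$.
We split its B-splines into consecutive \emph{groups} $\nu$, each with a \emph{scale} $h_\nu\ge1$, in one of two ways.
\begin{itemize}
\item \emph{Separated case:} $T$ is as in Proposition \ref{prop:sep}, and so is identifiable by Lemma \ref{lem:sample}(a).
Each $B_j$ is a group of scale $h_j$. Put $D=1$ and $l=n/g$.
\item \emph{General case:} call a knot interval long if its length is at least $p+1$.
Each $B_j$ whose support contains a long interval is a group of scale $h_j$.
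Each maximal run of the other B-splines is one group of scale $1$, called a \emph{cluster}.
Put $D=K$ and, in this subsection only, $l=n$.
\end{itemize}
Different clusters are separated by a long interval, and their supports have total length $O(K)$.
In both cases the support of group $\nu$ has length $O(Dh_\nu)$.

Write $s=\sum b_jB_j=\sum_\nu s_\nu$ according to the groups.
By (F1) and Lemma \ref{lem:sample}, the sum of $b_j^2h_j$ over the B-splines outside clusters is $O(\|s\|^2)$.
For these B-splines, taking $s=B_j$ shows that $\|B_j\|^2\asymp h_j$.
Their total contribution to $s$ has norm $O(\|s\|)$, and the rest of $s$ is the orthogonal sum of the cluster components.
Together with bounded overlap, this gives
\begin{equation}\label{eq:riesz}
\|s\|^2\asymp\sum_\nu\|s_\nu\|^2 .
\end{equation}

\begin{lemma}\label{lem:decay}
There is a constant $\kappa\in(0,1/4]$ with the following property.
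Let $u$ be the direction of a functional that is local at $x$, and let $J$ be the set of the at most $p+2$ groups whose closed support contains $x$.
For every $R\ge1$ one can retain $O(\min\{K,R\})$ components $u_\nu$ so that:
\begin{enumerate}[(i)]
\item the sum of the other components has norm $O(e^{-\kappa R})$;
\item for each retained $\nu$ there is $\mu\in J$ such that $e^{-R}\le h_\nu/h_\mu\le e^R$ and the support of $\nu$ lies within $CDe^{2R}h_\mu$ of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Join two groups whose supports share a knot interval by an edge of length $\ell_{\mu\nu}=1+|\log(h_\mu/h_\nu)|$.
Joined groups are at most $p$ places apart.
Let $\Delta(\nu)$ be the graph distance from $\nu$ to $J$.

Choose an orthonormal basis in the span of each group, and let $G$ be the Gram matrix of their union.
By \eqref{eq:riesz} its spectrum lies in $[c,C]$.
Let $\mu,\nu$ be joined with $h_\mu\le h_\nu$.
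Then $\nu$ is not a cluster, so its basis vector has entries $O(h_\nu^{-1/2})$.
The two supports share $O(h_\mu)$ design points; if $\mu$ is a cluster, they share at most $p+1$ short intervals.
Hence $\|G_{\mu\nu}\|\lesssim e^{-\ell_{\mu\nu}/2}$.

Let $E$ be the diagonal matrix that multiplies block $\nu$ by $e^{\kappa\Delta(\nu)}$.
The matrix $EGE^{-1}-G$ is block banded, and its blocks have norm at most $Ce^{-\ell_{\mu\nu}/2}(e^{\kappa\ell_{\mu\nu}}-1)\lesssim\kappa$.
So $EGE^{-1}$ has a bounded inverse if $\kappa$ is a small constant.
Let $\bm b$ be the coordinate vector of $u$.
Locality means that $G\bm b$ is supported on $J$, so $(EGE^{-1})E\bm b=G\bm b$.
Therefore $\sum_\nu e^{2\kappa\Delta(\nu)}\|u_\nu\|^2=\|E\bm b\|^2\lesssim1$.

Retain the groups with $\Delta(\nu)\le R$. Then (i) follows from \eqref{eq:riesz}.
A path of length at most $R$ from $\mu\in J$ has at most $R$ edges, and all scales on it are within a factor $e^R$ of $h_\mu$.
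This gives (ii). It also gives the count, since there are at most $K+p+1$ groups.
\end{proof}

Let $A=\{2^{\lfloor\log_2h_\mu\rfloor}:\mu\in J\}$, and let $x_0$ be $x$ rounded down to a multiple of $\min A$.
We call $(A,x_0)$ the \emph{type} of $u$.
There are $O(l(\log l)^{p+1})$ types in all, and $O((\log l)^{p+2})$ types for a fixed $x$.

\begin{lemma}\label{lem:entropy}
For $0<\rho\le1$, the directions of one type satisfy $\log N(\rho)\lesssim H(\rho)$, where
\[
H(\rho)=\begin{cases}\min\{K,\log(e/\rho)\}\log(e/\rho)&\text{in the separated case},\\ K\log(e/\rho)&\text{in the general case}.\end{cases}
\]
\end{lemma}
\begin{proof}
Consider a retained group $\nu$, and let $a\in A$ correspond to its $\mu$ in Lemma \ref{lem:decay}(ii).

If $\nu$ is not a cluster, $u_\nu$ is a polynomial on each of at most $p+1$ half-open intervals with integer ends, and is zero elsewhere.
Its entries are $O((e^R/a)^{1/2})$.
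Shrink these intervals so that their ends are multiples of $\lceil ae^{-3R}\rceil$, and set the removed entries to zero.
At most $2ae^{-3R}$ entries are removed per interval, so $u_\nu$ changes by $O(e^{-R})$ in norm.
Given the type, each new end has $O(De^{5R})$ possible values.

If $\nu$ is a cluster, then $a\le e^R$.
The first and last design points of its support then have $O(De^{3R})$ possible values, and we allow arbitrary entries between them.

Thus $u$ is within $Ce^{-\kappa R}$ of a subspace from a list of at most $(CDe^{5R})^{C\min\{K,R\}}$ subspaces that depends only on the type.
Their dimension is $O(\min\{K,R\})$ in the separated case and $O(K)$ in the general case.
Take $R=C\log(e/\rho)$ and cover the unit ball of each subspace.
In the general case, use $\min\{K,R\}(R+\log K)\le2KR$.
\end{proof}

Let $z^2\ge D$ and $\rho=D/z^2$.
Split the directions of one type into $e^{CH(\rho)}$ cells of diameter at most $\rho$.
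By Dudley's bound, the expected supremum of $\ip u{\bm\epsilon}$ over a cell is $O(\sqrt{D\rho})=O(D/z)$.
By concentration, this supremum exceeds $z$ with probability at most $\exp(-z^2/2+CD)$.
Since $H\ge D$ and the set of directions is symmetric,
\begin{equation}\label{eq:tail}
\mathbb P\Big(\sup_{u\text{ of a given type}}|\ip u{\bm\epsilon}|>z\Big)\le\exp\big(-z^2/2+CH(D/z^2)\big).
\end{equation}
We sum \eqref{eq:tail} over the types. Below, $C_1$ is a sufficiently large constant.

In the separated case take $z^2=2\log l+C_1\min\{K,\log\log l\}\log\log l$.
For large $l$ we have $z^2\le3\log l$, so $H(1/z^2)\lesssim\min\{K,\log\log l\}\log\log l$ and the sum is at most $\alpha$.
This proves Proposition \ref{prop:sep}, and with it the upper bound in Theorem \ref{thm:main}(a).

For fixed $x$, the choice $z^2=C_1\log\log l$ suffices.
A fitted value at a design point has variance at most $\sigma^2$, so Theorem \ref{thm:point}(a) follows.

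In the general case put $\Gamma=K\log(e+K^{-1}\log n)$ and $z^2=2\log n+C_1\Gamma$.
Then $H(K/z^2)\le(2+\log(2+C_1))\Gamma$ and $\log\log n\le\Gamma$, so the sum is again at most $\alpha$.
This proves the upper bounds in Theorem \ref{thm:main}(b) and (c). \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:main}(a)}\label{app:lowa}
\begin{lemma}\label{lem:pack}
Consider $F$ families of $N$ unit vectors each, and let $z^2=2\log(FN)-2\log\log(FN)$.
Suppose that vectors in the same family are at least $\rho$ apart, where $\log N\le z^2\rho^2/8$.
Suppose that vectors in different families satisfy $|\ip u{u'}|\le z^{-3}$.
Then $\mathbb P(\max_u\ip u{\bm\epsilon}>z)\to1$ as $FN\to\infty$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the standard normal tail, and let $Y$ count the $u$ with $\ip u{\bm\epsilon}>z$.
Then $\mathbb EY=FN\Psi(z)\to\infty$.
Two vectors in one family have $\|u+u'\|^2\le4-\rho^2$, so both are counted with probability at most
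$\Psi(z/\sqrt{1-\rho^2/4})\le\Psi(z)e^{-z^2\rho^2/8}$.
For different families, the joint density at $(s,t)$ is at most $(1+o(1))(2\pi)^{-1}\exp\{-(s^2+t^2)/(2+2z^{-3})\}$, so the probability is at most $(1+o(1))\Psi(z)^2$.
Hence $\mathbb EY^2\le2\mathbb EY+(1+o(1))(\mathbb EY)^2$, and $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\to1$.
\end{proof}

We prove the bound for any grid of step $g\ge1+\delta$, with $l=n/g$ not necessarily an integer. Put
\[
L=\log l,\qquad Q=\lceil L^{1/(8p+8)}\rceil,\qquad a=4Qg,\qquad m=\lfloor c_1\min\{K,\log L\}\rfloor,
\]
where $c_1\le1/3$ is a small constant.
By the choice of $K_0$ and $n_0$, we may assume that $m$ exceeds any given constant.
Fix a candidate $t_0$ in the middle half of $\Omega$.
For $\omega\in\{0,\dots,Q-1\}^m$, use the knots $t_0$ and
\[
t_{\pm j}=t_0\pm(ja+\omega_jg),\qquad j=1,\dots,m.
\]
Their gaps lie in $[3a/4,5a/4]$.
Let $u_\omega=\sum b_jB_j$ be the direction of the knot $t_0$, or of the fit at $\lceil t_0\rceil$, and let $J$ be as in Lemma \ref{lem:decay}.

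\emph{Step 1: the coefficients decay at most geometrically.}
From $1=\sum_{j\in J}b_j\ip{u_\omega}{B_j}$ we get $|b_j|\gtrsim a^{-1/2}$ for some $j\in J$.
Since $|J|\le p+2\le2p$, this $j$ is among the first $p$ or the last $p$ elements of $J$.
We treat the second case; in the first, the same argument runs to the left.

For $j>\max J-p$ we have $\sum_{k=j}^{j+2p}b_k\ip{B_k}{B_{j+p}}=0$.
As long as these B-splines are supported in $[t_{-m},t_m]$, all the inner products are $O(a)$.
Also $\ip{B_j}{B_{j+p}}\gtrsim a$, because both factors are bounded below on the middle third of their common knot interval.
Thus $|b_j|\lesssim\max_{j<k\le j+2p}|b_k|$.
By iteration, among any $2p$ consecutive B-splines supported in $[t_1,t_m]$, one has $|b_k|\ge c^ma^{-1/2}$.

\emph{Step 2: many knots are active.}
Take $W=(p+1)(p+2)$ consecutive knot intervals in $[t_1,t_m]$, with union $I$.
By Step 1 and (F1), $\sup_I|u_\omega|\gtrsim c^ma^{-1/2}$.
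Let $\beta$ be the largest modulus of a knot coefficient of $u_\omega$ in the interior of $I$.
On $I$, the function $u_\omega$ is within $C\beta a^p$ of a polynomial of degree at most $p$.
It is orthogonal to $p+1$ B-splines whose supports lie in $I$ and are at least $3a/4$ apart, so it has a zero in each of these supports.
Lagrange interpolation at the zeros gives $\sup_I|u_\omega|\lesssim\beta a^p$.
Hence some knot $t_j$ inside $I$ has a coefficient of modulus $\beta\gtrsim c^ma^{-p-1/2}$.

\emph{Step 3: packing.}
If $\omega'_j\ne\omega_j$ for this $j$, then $u_\omega-u_{\omega'}$ has the same coefficient at $t_j$.
Markov's inequality on the two adjacent grid cells and Lemma \ref{lem:sample}(a) give
\[
\|u_\omega-u_{\omega'}\|\gtrsim\beta g^{p+1/2}\gtrsim c^mQ^{-p-1/2}.
\]
For small $c_1$ and large $l$, the distance is therefore at least $\rho=L^{-1/4}$.
There are $k=\lfloor(m-1)/W\rfloor$ disjoint choices of $I$.
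So every $\omega'$ with $\|u_\omega-u_{\omega'}\|<\rho$ agrees with $\omega$ in $k$ coordinates determined by $\omega$.
Greedy selection yields $N=Q^k$ directions that are $\rho$ apart, and $\log N\asymp m\log L$.

\emph{Step 4: moving the center.}
By Lemma \ref{lem:decay} with $R=(2/\kappa)\log L$, each $u_\omega$ is within $O(L^{-2})$ of a vector supported within $CL^{4/\kappa}a$ of $t_0$.
We can thus choose $F\ge lL^{-C}$ centers whose families have mutual inner products $O(L^{-2})$.
Here $z^2\asymp L$ and $\log N\lesssim(\log L)^2$, so Lemma \ref{lem:pack} applies.
It gives $q^2\ge2L+cm\log L-C\log L$, which is the claim. \qed

\subsection{Proofs of the remaining lower bounds}\label{app:lowb}
It suffices to treat knots and fits.
Propositions \ref{prop:free} and \ref{prop:grid} below provide a family of $N$ directions that are $\rho$ apart and are supported on a window of at most $3K/4$ consecutive design points.
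There is room for $F\gtrsim n/K$ disjoint windows, and at least one.
The parameters are as follows.
\begin{itemize}
\item For the grid with $l\ge(1+\delta)n$: $\rho=c$ and $\log N\ge cK$.
\item For free knots and any design: every $\rho\le c$ is allowed, with $\log N\ge cK\log(1/\rho)$.
\end{itemize}
With $\rho=c$, (F4) shows that the maximum over one family is at least $c\sqrt K$ with probability at least $1-e^{-cK}$.
In Proposition \ref{prop:grid} all fits are taken at the first point of the window and have standard error at least $c\sigma$.
This proves Theorem \ref{thm:point}(b).
It also proves Theorem \ref{thm:any} and the lower bound in Theorem \ref{thm:main}(b) when $K\ge C_2\log n$, for a large constant $C_2$.

Now let $K\le C_2\log n$. We discard directions as needed and apply Lemma \ref{lem:pack}, in which different families are orthogonal.

For free knots take $\rho=c'(K/\log n)^{1/4}$ and $N=\lceil e^{c''\Gamma}\rceil$, where $\Gamma=K\log(e+K^{-1}\log n)$ and $c',c''$ are small.
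Since $\Gamma\lesssim\sqrt{K\log n}$, the lemma applies and gives
\[
q^2\ge2\log n+2c''\Gamma-C\log\log n .
\]
For large $n$ we have $\Gamma\ge(K_0/2)\log\log n$, so the last term is absorbed.
This proves Theorem \ref{thm:any}, and hence Theorem \ref{thm:main}(c).

For the grid take $\rho=c$ and $N=\lceil e^{c''K}\rceil$.
Then $q^2\ge2\log n+2c''K-C\log\log n$, which suffices if $K\ge C_3\log\log n$ for a large constant $C_3$.
For smaller $K$, apply Appendix \ref{app:lowa} to a subgrid with step in $[2,3]$.
This completes the proof of Theorem \ref{thm:main}(b). \qed

\section{Construction of the unfavorable knot sets}\label{app:constr}
\subsection{From the zeros of a dual spline to a regression model}
A \emph{window} is a set $\xi_1<\dots<\xi_m$ of consecutive design points that omits $x_1$ and $x_n$.
We number coordinates so that the unit vector $e_i$ belongs to $\xi_i$.
Put $d=m-p-1$, and let $M_k$ be the B-spline with knots $\xi_k,\dots,\xi_{k+p+1}$, for $k=1,\dots,d$.
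For $w\in\mathbb R^n$ define
\[
\phi_w(t)=\ip{w}{(\cdot-t)_+^p}.
\]
This is a spline with knots at the design points, and the jumps of $\phi_w^{(p)}$ are a fixed nonzero multiple of the entries of $w$.
A vector $w$ is orthogonal to $\cS(T)$ if and only if it is orthogonal to the polynomials of degree at most $p$ and $\phi_w=0$ on $T$.
Each $M_k(t)$ is a multiple of a divided difference of $(\cdot-t)_+^p$.
So each combination of $M_1,\dots,M_d$ equals $\phi_w$ for a unique $w$, which is supported on the window and is orthogonal to those polynomials.

A \emph{guard} is a finite set $E$ of knots outside $[\xi_1,\xi_m]$ with the following property: every $\phi_w$ that vanishes on $E$ vanishes on the two design gaps adjacent to the window.

\begin{lemma}\label{lem:dual}
Let $z_1<\dots<z_{d-1}$ satisfy $\xi_{j+1}<z_j<\xi_{j+p+1}$.
Let $v$ be a unit vector such that $\phi_v\in\mathrm{span}(M_1,\dots,M_d)$ vanishes at all $z_j$.
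Let $E$ be a guard, and let $\phi_v(t)\ne0$.
Then there is an identifiable $T\subset\{z_j\}\cup E$ with the following properties.
\begin{enumerate}[(i)]
\item In the model $T$, the fit at $\xi_i$ has standard error $\sigma\sqrt{1-v_i^2}$ and direction $(e_i-v_iv)/\sqrt{1-v_i^2}$.
\item The set $T\cup\{t\}$ is identifiable, and in this model the knot $t$ has direction $\pm v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V\subset\mathbb R^n$ be the space of values of $\cS(\{z_j\}\cup E)$. Then $v\perp V$.
Choose $T$ so that its truncated powers and the monomials form a basis of $V$.

Let $w\perp V$.
Since $E$ is a guard, the restriction of $\phi_w$ to $[\xi_1,\xi_m]$, extended by zero, is a combination of $M_1,\dots,M_d$.
It vanishes at the $z_j$, and $(M_k(z_j))$ has rank $d-1$ by (F2).
So it equals $\theta\phi_v$ for some $\theta$, and comparing jumps gives $w=\theta v$ on the window.
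It follows that $e_i-v_iv\perp w$.
Thus $e_i-v_iv$ lies in $V$ and is the projection of $e_i$ onto $V$, which proves (i).

Adding $t$ gives a space $V_+$, which is strictly larger because $\phi_v(t)\ne0$.
If $w\perp V_+$, then $\theta\phi_v(t)=0$, so $\ip wv=0$.
Hence $v$ spans $V_+\cap V^\perp$, which proves (ii).
\end{proof}

\subsection{Free knots and an arbitrary design}
\begin{proposition}\label{prop:free}
Let $p\ge1$, $K\ge K_0$, $r=\lfloor K/(2p+2)\rfloor$ and $\rho\le c$.
Take any window of $m=(r+1)(p+1)$ points.
Both for knots and for fits, the closure of the set of directions arising from $\cT(\infty,K)$ contains $\exp(cK\log(1/\rho))$ vectors that are supported on the window and are $\rho$ apart.
\end{proposition}
Passing to the closure does not change the supremum that defines $q$.
\begin{proof}
As a guard take $p+1$ points in each adjacent gap.
We have $d=r(p+1)$, so Lemma \ref{lem:dual} uses at most $d+2p+2\le K$ knots.

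For $k=1,\dots,r$ let $I_k=[\xi_{k(p+1)},\xi_{k(p+1)+1}]$.
The B-splines that do not vanish on $I_k$ are $M_{(k-1)(p+1)+1},\dots,M_{k(p+1)}$, and they span the polynomials of degree at most $p$ there.
Choose a combination $\phi_{w^k}$ of them with $p$ simple zeros in the interior of $I_k$ and with $\|w^k\|=1$.
It vanishes on all other $I_{k'}$.
Choose the signs so that $\phi_{w^k}$ at the right end of $I_k$ and $\phi_{w^{k+1}}$ at the left end of $I_{k+1}$ have opposite signs.

For any positive $\theta_k$, the function $\sum\theta_k\phi_{w^k}$ has $p$ zeros in each $I_k$ and one strictly between $I_k$ and $I_{k+1}$.
These $d-1$ zeros satisfy $\xi_{j+1}<z_j<\xi_{j+p+1}$.
So Lemma \ref{lem:dual} applies to the normalization $v$ of $\sum\theta_kw^k$.

The vectors $w^1,w^3,w^5,\dots$ have disjoint supports of size at most $2p+2$.
In the limit we obtain every $v=(w^1+v')/\sqrt2$, where $v'$ is a unit vector that is a nonnegative combination of $w^3,w^5,\dots$.
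We take $t\in I_1$ with $\phi_{w^1}(t)>0$, so that the direction of the knot $t$ is $+v$.
Fix $i$ with $|w^1_i|\ge(2p+2)^{-1/2}$.
Then $v_i=w_i^1/\sqrt2$ does not depend on $v'$.
Thus both directions in Lemma \ref{lem:dual} depend on $v'$ through a similarity of ratio at least $c$.
Finally, by a volume comparison, an orthant of the unit sphere in dimension $k\asymp K$ contains $(c/\rho)^{k-1}$ points that are $C\rho$ apart.
\end{proof}

\subsection{Knots on a grid slightly finer than the design}
The preceding construction puts several knots in one design gap and tunes them continuously.
Neither is possible when $l$ is close to $n$.

Let $p\ge2$, let the design be equally spaced, and translate so that $\xi_i=i$.
Put $g_0=1/(1+\delta)$.
By passing to a subgrid, we may assume that the candidates have step $g\in[g_0/2,g_0]$. Put
\[
\eta=\min\{g_0/2,(1-g_0)/3\},\qquad\zeta_j=j+1+p/2 .
\]
Call $z=(z_1,\dots,z_{d-1})$ \emph{admissible} if $|z_j-\zeta_j|\le p/2-\eta$ and $z_{j+1}-z_j\ge\eta$ for all $j$.
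Let $a_k(z)$ be the determinant of $(M_i(z_j))_{j\le d-1,\,i\le d}$ with column $k$ deleted.
The spline $\sum_k(-1)^ka_k(z)M_k$ vanishes at all $z_j$.
Our aim is to prescribe its envelope $a_k(z)$.
All constants below are independent of $d$.

\begin{lemma}\label{lem:det}
Let $\eta'=\eta/2$. Let $j+\eta'\le\tau_j\le j+p+1-\eta'$ and $\tau_{j+1}-\tau_j\ge\eta'$ for all $j$, and let $A=(M_k(\tau_j))_{j,k\le d}$.
For every index set $I$, every $j\in I$ and every $k$,
\[
\det A[I]\asymp\det A[I\setminus\{j\}],\qquad
\det A[I]\asymp\det A[I\cap[1,k]]\,\det A[I\cap(k,d]].
\]
\end{lemma}
\begin{proof}
Let $s=\sum b_kM_k$ equal $1$ at $\tau_j$ and $0$ at the other $\tau_i$, so that $b_j=(A^{-1})_{jj}$.
We claim that $|s|\le1$ on $(\tau_j-\eta',\tau_j)$ or on $(\tau_j,\tau_j+\eta')$.

Suppose not. Let $[i_0,i_1]\ni\tau_j$ be the maximal run of unit intervals on none of which $s\equiv0$.
On it, $s$ is a combination of the $r=i_1-i_0-p$ B-splines supported there.
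So $s'$ is a combination of $r+1$ B-splines of degree $p-1$ and has at most $r$ sign changes.
The points $\tau_{i_0},\dots,\tau_{i_1-p-1}$ and $\tau_j$ cut the run into at least $r+1$ intervals.
In each of them, $|s|$ is larger at some interior point than at both ends.
For the two intervals next to $\tau_j$ this is the supposition, and for the others $s$ vanishes at both ends.
Thus $s'$ has at least $r+1$ sign changes, a contradiction.

Hence $|s|\le1$ on a subinterval of length $\eta'/2$ of a unit interval in the support of $M_j$.
Equivalence of norms on polynomials gives $b_j\lesssim1$.
Applying (F3) to the pairs $(I,\{1,\dots,d\}\setminus\{j\})$ and $(I\setminus\{j\},\{j\})$, we obtain
\[
b_j^{-1}\det A[I\setminus\{j\}]\le\det A[I]\le A_{jj}\det A[I\setminus\{j\}].
\]
This is the first assertion.
For the second, delete the indices $k+1,\dots,k+p$ on both sides by the first assertion.
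What remains is block diagonal, since $A_{ij}=0$ for $|i-j|>p$.
\end{proof}

\begin{lemma}\label{lem:amp}
For admissible $z$ and $z'$, all $a_k$ are positive and the following hold.
\begin{enumerate}[(i)]
\item $a_{k+1}(z)\asymp a_k(z)$, and $a_k(\zeta)\asymp a_1(\zeta)$.
\item If $z_j=z'_j$ for all $j<k$, then $(a_k/a_1)(z)\asymp(a_k/a_1)(z')$.
If $z_j=z'_j$ for all $j\ge k$, then $(a_d/a_k)(z)\asymp(a_d/a_k)(z')$.
\item If $z\le z'$ coordinatewise, then $(a_d/a_1)(z')\le(a_d/a_1)(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $P(I)=\det(M_k(z_j))_{j,k\in I}$ and $Q(I)=\det(M_{k+1}(z_j))_{j,k\in I}$.
Insert into $z$ a new point in position $k$: take $(z_{k-1}+z_k)/2$ if $1<k<d$, take $2$ if $k=1$, and take $d+p$ if $k=d$.
The resulting points satisfy the hypothesis of Lemma \ref{lem:det}, and $a_k$ is the principal minor that omits $k$.
Also, $P(I)$ and $Q(I)$ are principal minors of the matrices for $k=d$ and $k=1$, respectively.
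Therefore
\[
a_k\asymp P([1,k-1])\,Q([k,d-1]),\qquad
\frac{a_k}{a_1}\asymp\frac{P([1,k-1])}{Q([1,k-1])},\qquad
\frac{a_d}{a_k}\asymp\frac{P([k,d-1])}{Q([k,d-1])}.
\]
This gives (ii) and, by Lemma \ref{lem:det} again, the first part of (i).
The symmetry of the cardinal B-spline gives $M_{k+1}(\zeta_j)=M_j(\zeta_k)$.
So $P=Q$ at $z=\zeta$, which proves the second part of (i).

For (iii), raise the coordinates one at a time from the last to the first; admissibility is preserved.
It thus suffices to treat $z$ and $z'$ that differ only in $z_j<z'_j$.
Let $A$ be the $d\times d$ collocation matrix at their union.
Let $A'$ be $A$ without rows $j,j+1$ and columns $1,d$.
The Desnanot--Jacobi identity and (F2) give
$a_1(z')a_d(z)-a_d(z')a_1(z)=\det A\,\det A'\ge0$.
\end{proof}

\begin{lemma}\label{lem:profile}
There is a constant $\vartheta>0$ with the following property.
Whenever $|\psi_{k+1}-\psi_k|\le\vartheta$ for all $k$, there is an admissible $z^*$ consisting of candidates such that $(a_k/a_1)(z^*)\asymp e^{\psi_k-\psi_1}$ for $k=1,\dots,d$.
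\end{lemma}
\begin{proof}
\emph{Step 1: real zeros.}
Let $\bar\phi=\sum(-1)^ka_k(\zeta)M_k$.
Insert $\zeta_j-\eta$ into $\zeta$ in position $j$, or $\zeta_j+\eta$ in position $j+1$, and expand the collocation determinant along the new row.
Lemmas \ref{lem:det} and \ref{lem:amp}(i) give
\[
(-1)^j\bar\phi(\zeta_j-\eta)\gtrsim a_1(\zeta),\qquad(-1)^{j+1}\bar\phi(\zeta_j+\eta)\gtrsim a_1(\zeta).
\]
Let $\phi=\sum(-1)^ka_k(\zeta)e^{\psi_k}M_k$.
At these two points, $e^{-\psi_j}\phi$ differs from $\bar\phi$ by $O(\vartheta)a_1(\zeta)$.
For small $\vartheta$, the spline $\phi$ therefore has a zero $z_j^0$ with $|z_j^0-\zeta_j|<\eta$.
The vector $z^0$ is admissible, with gaps at least $1-2\eta\ge g+\eta$.
The kernel of $(M_k(z_j^0))$ is one-dimensional, so $(a_k/a_1)(z^0)\asymp e^{\psi_k-\psi_1}$.

\emph{Step 2: blocks.}
Let $z_j^-\le z_j^0<z_j^+=z_j^-+g$ be the neighboring candidates. Then $z_j^+\le z_{j+1}^-$.
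Split the indices into blocks by cutting after each $j$ for which this inequality is strict.
If $j$ and $j+r$ lie in one block, then
\[
r(g+\eta)\le z^0_{j+r}-z_j^0\le(r+1)g .
\]
So blocks have at most $1+g/\eta$ elements. This is where we use that the grid is finer than the design.

Consider any vector that, on each block, coincides with one of $z^-$, $z^0$ and $z^+$.
Its gaps are at least $\eta$: two consecutive rounded points are distinct candidates and $g\ge\eta$, while rounding one end of a gap of $z^0$ shortens it by at most $g$.
Also $|z_j-\zeta_j|\le g+\eta\le p/2-\eta$.
So every such vector is admissible.

\emph{Step 3: rounding with feedback.}
Put $\Delta(z)=\log(a_d/a_1)(z)-\log(a_d/a_1)(z^0)$.
Start from $z^0$ and treat the blocks from left to right.
Replace the current block by $z^+$ if the current value of $\Delta$ is nonnegative, and by $z^-$ otherwise.
By Lemma \ref{lem:amp}(iii), $\Delta$ does not increase in the first case and does not decrease in the second.

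If the block is $\{k,\dots,k'-1\}$, write $a_d/a_1=(a_k/a_1)(a_{k'}/a_k)(a_d/a_{k'})$.
By Lemma \ref{lem:amp}(i) and (ii), each factor changes by a bounded ratio.
So each step changes $\Delta$ by at most $C$, and by induction $|\Delta|\le C$ throughout.

Let $z^*$ be the final vector, let $k$ start a block, and let $z$ be the vector just before that block is treated.
It agrees with $z^*$ for $j<k$ and with $z^0$ for $j\ge k$.
By Lemma \ref{lem:amp}(ii) and the bound on $\Delta(z)$,
\[
\frac{a_k}{a_1}(z^*)\asymp\frac{a_k}{a_1}(z)=\frac{(a_d/a_1)(z)}{(a_d/a_k)(z)}\asymp\frac{(a_d/a_1)(z^0)}{(a_d/a_k)(z^0)}=\frac{a_k}{a_1}(z^0).
\]
Lemma \ref{lem:amp}(i) extends this to all $k$.
\end{proof}

\begin{proposition}\label{prop:grid}
Let $p\ge2$, $l\ge(1+\delta)n$ and $K\ge K_0$.
Take a window of $m=\lfloor K/4\rfloor$ equally spaced points with at least $r_0=\lceil(p+1)/\delta\rceil$ design points on each side.
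Both for knots and for fits at $\xi_1$, the family $\cT(l,K)$ yields $e^{cK}$ directions that are supported on the window and are $c$ apart.
These fits have standard error at least $c\sigma$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:unique}, the $O(1)$ points of the subgrid in $(1-r_0,1)\cup(m,m+r_0)$ form a guard.
By the same lemma, a nonzero combination of the $M_k$ is nonzero at some candidate $t$.
So Lemma \ref{lem:dual} applies to any admissible vector of candidates, and it uses at most $K$ knots.

Let $k_0$ be a large integer constant, and let $S_0$ be the set of multiples of $k_0$ in $[d/2,d]$.
For a nonempty $S\subset S_0$, apply Lemma \ref{lem:profile} to
\[
\psi_k=\max\big\{\tfrac12\log m-\vartheta(k-1),\ -\vartheta\,\mathrm{dist}(k,S)\big\}.
\]
By the divided difference formula for $M_k$, the spline $\sum(-1)^ka_k(z^*)M_k$ is proportional to $\phi_w$ with
\[
w_i=(-1)^i\sum_k\binom{p+1}{i-k}a_k(z^*).
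\]
There is no cancellation in this sum, and $\sum_ke^{2\psi_k}\asymp m$.
Hence $v=w/\|w\|$ satisfies $|v_k|\asymp m^{-1/2}e^{\psi_k}$ for $k\le d$, with constants independent of $k_0$ and $S$.
Once $m$ is large in terms of $k_0$, this gives
\[
|v_1|\asymp|v_2|\asymp1,\qquad|v_k|\asymp m^{-1/2}\ \ (k\in S),\qquad|v_k|\lesssim e^{-\vartheta k_0}m^{-1/2}\ \ (k\in S_0\setminus S).
\]
In particular $1-v_1^2\asymp1$, which is the claim on standard errors.
The last two estimates then hold also for the direction $(e_1-v_1v)/\sqrt{1-v_1^2}$.

Fix $k_0$ so large that the upper bound on $S_0\setminus S$ is at most half of the lower bound on $S$.
For either kind of direction, and whatever their signs, the squared distance between the directions for $S$ and $S'$ is then at least $c|S\triangle S'|/m$.
By the Gilbert--Varshamov bound, there are $e^{c|S_0|}$ nonempty sets $S$ with pairwise symmetric differences of size at least $|S_0|/4$.
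Since $|S_0|\asymp m\asymp K$, the proposition follows.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\bibitem{ag} A. Aldroubi and K. Gr\"ochenig. Beurling--Landau-type theorems for non-uniform sampling in shift invariant spline spaces. \emph{J. Fourier Anal. Appl.}, 6:93--103, 2000.
\bibitem{bbn} F. Bachoc, G. Blanchard, and P. Neuvial. On the post selection inference constant under restricted isometry properties. \emph{Electron. J. Stat.}, 12:3736--3757, 2018.
\bibitem{blp} F. Bachoc, H. Leeb, and B. M. P\"otscher. Valid confidence intervals for post-model-selection predictors. \emph{Ann. Statist.}, 47:1475--1504, 2019.
\bibitem{berk} R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. \emph{Ann. Statist.}, 41:802--837, 2013.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
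\bibitem{ct} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.
\bibitem{dd} I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.}, 158:679--710, 2003.
\bibitem{tp} C. de Boor. Total positivity of the spline collocation matrix. \emph{Indiana Univ. Math. J.}, 25:541--551, 1976.
\bibitem{deboor} C. de Boor. \emph{A Practical Guide to Splines}. Springer, revised edition, 2001.
\bibitem{demko} S. Demko. Inverses of band matrices and local convergence of spline projections. \emph{SIAM J. Numer. Anal.}, 14:616--619, 1977.
\bibitem{fj} S. M. Fallat and C. R. Johnson. \emph{Totally Nonnegative Matrices}. Princeton University Press, 2011.
\bibitem{goepp} V. Goepp, O. Bouaziz, and G. Nuel. Spline regression with automatic knot selection. arXiv:1808.01770, 2018.
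\bibitem{mao} W. Mao and L. H. Zhao. Free-knot polynomial splines with confidence intervals. \emph{J. R. Stat. Soc. B}, 65:901--919, 2003.
\bibitem{ps} M. Passenbrunner and A. Shadrin. On almost everywhere convergence of orthogonal spline projections with arbitrary knots. \emph{J. Approx. Theory}, 180:77--89, 2014.
\bibitem{shh} Y. Shen, Q. Han, and F. Han. On a phase transition in general order spline regression. arXiv:2004.10922, 2020.
\bibitem{sv} D. Siegmund and E. S. Venkatraman. Using the generalized likelihood ratio statistic for sequential detection of a change-point. \emph{Ann. Statist.}, 23:255--271, 1995.
\bibitem{ww} S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.
\bibitem{yg} S. Yagishita and J. Gotoh. Exact penalty method for knot selection of B-spline regression. arXiv:2304.02306, 2023.
\bibitem{zsw} S. Zhou, X. Shen, and D. A. Wolfe. Local asymptotics for regression splines and confidence regions. \emph{Ann. Statist.}, 26:1760--1782, 1998.
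\end{thebibliography}
\end{document}
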